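# Two Clicks Make Minimal Perturbation Segmentation Inapproximable

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimal perturbation prediction enforces a property of a binary segmentation by changing the unary potentials as little as possible in $L_p$. Chen, Freedman and Lampert introduced it for topological properties and asked which other properties it suits. We show that, with submodular pairwise terms, it fails for one foreground click and one background click. On the 4-neighbor grid with $N$ pixels, and for every fixed $1<p\le\infty$ and $\varepsilon>0$, the smallest perturbation is NP-hard to approximate within $N^{1-1/p-\varepsilon}$. The exponent is optimal, since graph cuts achieve the ratio $2N^{1-1/p}$. For $p=\infty$ we classify all predicates of a fixed number of marked pixels: each is either exactly solvable in polynomial time or NP-hard to approximate within $N^{1-\varepsilon}$. The lower bound extends to connectedness with one background click, and to having exactly $k\ge2$ components. With uniform Potts weights, two clicks remain hard with half the exponent.

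## 1. Introduction

This work concerns the limits of enforcing prior knowledge in a random field by perturbing its energy. Minimizing an energy over connected segmentations is NP-hard. Chen, Freedman and Lampert [3] therefore proposed to change the unary potentials until an unconstrained minimizer has the desired property. They proved that the smallest such change is NP-hard to find in $L_p$ for $p<\infty$, and gave an efficient algorithm for $p=\infty$ and unary energies. For pairwise terms they gave a heuristic. They also suggested handling criteria based on user input, and closed by asking which image properties suit the approach.

We study this question in the presence of pairwise terms. The decisive example is the most basic form of user input: one pixel must be foreground and another must be background. As a constraint, this costs one graph cut [2]. As a perturbation problem without pairwise terms, it is trivial. We show that the perturbation problem with pairwise terms admits essentially no better approximation than the one obtained by comparing norms. The order of difficulty found in [3] is reversed: $p=1$ has a 2-approximation, and $p=\infty$ has the worst ratio.

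Our contributions are the following:

1) we determine the optimal approximation exponent, $1-1/p$, for two clicks on planar pixel grids, assuming $\mathrm P\ne\mathrm{NP}$;

2) we prove a dichotomy at $p=\infty$ for all predicates of a fixed number of marked pixels, which answers the question of [3] for this class;

3) we extend the lower bound to small variations of the topological properties in [3] and, for two clicks and with half the exponent, to uniform Potts weights.

### 1.1. Related Work

The closest results concern *partial inverse optimization*, in which costs are modified so that some optimal solution contains prescribed elements. Lai and Orlin [10] proved NP-hardness under weighted $L_\infty$ norms for several problems, including minimum cut. Gassner [7] proved strong NP-hardness for minimum cut under the unweighted $L_1$ norm. These works modify arc capacities in general digraphs. To our knowledge they give neither planar hardness nor a tight approximation ratio. In our setting only the unary terms may change, the norm is unweighted, and the graph is a grid. For matroids, Bérczi et al. [1] classify subset-constrained inverse problems, and all their $L_\infty$ variants are tractable.

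Gray et al. [8] show that one can optimally remove the minima, or the maxima, of an imprecise terrain, but that removing both is NP-hard. Our dichotomy has a similar one-sided character. Their hardness comes from connecting many terminals, whereas ours needs only two marked pixels and comes from the pairwise terms.

Li et al. [12] prove inapproximability for minimizing general energies. All our energies can be minimized exactly. Lang et al. [11] use perturbed instances to explain the quality of $\alpha$-expansion.

Our upper bounds use standard tools: the residual form of an energy [9] and monotonicity of parametric minimizers [5, 13]. In the lower bound, placing constraints of opposite signs on the two sides of a line follows planar monotone 3-SAT [4].

## 2. Segmentation by Minimal Perturbation

Let $V$ be a set of $N$ pixels. A labeling $y\in\{0,1\}^V$, with $1$ for foreground, has energy

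$$E(y)=\sum_{i\in V}\mu_iy_i+\sum_{ij\in\mathcal E}\eta_{ij}[y_i\ne y_j],\qquad \eta_{ij}\ge0,$$

with rational coefficients. We call the $\eta_{ij}$ *cut weights*. Directed terms are also available, because

$$2y_i(1-y_j)=[y_i\ne y_j]+y_i-y_j.\tag{1}$$

Write $E_\delta(y)=E(y)+\langle\delta,y\rangle$ and $q=1-1/p$. Hölder's inequality gives

$$\sum_{i\in S}|\delta_i|\le|S|^q\,\|\delta\|_p\qquad(S\subseteq V).\tag{2}$$

Components of the foreground are 4-connected. A hole is an 8-connected background component that does not meet the image border.

### 2.1. Encoding properties

A *property* $P$ is a nonempty set of labelings. As in [3], there are two ways to enforce it.

**Problem 1 (Constrained minimization).** Minimize $E(y)$ over $y\in P$.

**Problem 2 (Minimal perturbation).** Find $\delta$ of least norm $\|\delta\|_p$ such that some minimizer of $E_\delta$ lies in $P$. We denote this least norm by $\mathrm{opt}_p$.

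The treatment of ties is immaterial, since an arbitrarily small further perturbation makes any chosen minimizer unique.

A *marked-pixel predicate* is a fixed nonempty set $\Pi\subseteq\{0,1\}^k$. The input specifies distinct pixels $v_1,\dots,v_k$, and the property is $(y_{v_1},\dots,y_{v_k})\in\Pi$. *Two clicks* is the predicate $\{(1,0)\}$.

Order binary vectors coordinatewise. Call a set of them *one-sided* if it is the union of an upward closed set and a downward closed set, either of which may be empty. A set $\Pi$ fails to be one-sided exactly when there is a chain

$$a^-<a<a^+\quad\text{with}\quad a\in\Pi,\quad a^-,a^+\notin\Pi.\tag{3}$$

Indeed, without such a chain, every member of $\Pi$ has all its successors or all its predecessors in $\Pi$. The converse is immediate.

**Theorem 1.** *On any graph $(V,\mathcal E)$ the following hold.*

*(a) For $1\le p\le\infty$, a solution of Problem 1 can be converted by one maximum flow computation into a $2N^q$-approximation for Problem 2.*

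*(b) For $p=\infty$, Problem 2 is solvable in polynomial time if $P$ is the union of an upward closed and a downward closed set, each with a polynomial-time membership test.*

In the next three theorems, $1<p\le\infty$ and $\varepsilon>0$ are fixed, and $(V,\mathcal E)$ is a square 4-neighbor grid.

**Theorem 2.** *For every marked-pixel predicate that is not one-sided, $\mathrm{opt}_p$ is NP-hard to approximate within $N^{q-\varepsilon}$, even with integer potentials polynomially bounded in $N$. For two clicks and for the predicate $y_{v_1}\ne y_{v_2}$, the marked pixels can be taken adjacent.*

For a marked-pixel predicate, Problem 1 takes at most $2^k$ graph cuts. Theorems 1 and 2 therefore give a complete classification.

**Corollary 1.** *Let $p=\infty$. A one-sided marked-pixel predicate is exactly solvable in polynomial time. Every other marked-pixel predicate is approximable within $2N$ and NP-hard to approximate within $N^{1-\varepsilon}$.*

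**Theorem 3.** *The lower bound $N^{q-\varepsilon}$ also holds for each of these properties:*

*(a) there are at most $\beta_0$ components and at most $\beta_1$ holes, and one given pixel is background, for fixed $1\le\beta_0<\infty$ and $0\le\beta_1\le\infty$;*

*(b) two given pixels are joined by a foreground path, and a third given pixel is background;*

*(c) there are exactly $k$ components, for fixed $k\ge2$.*

**Theorem 4.** *For two clicks, $\mathrm{opt}_p$ is NP-hard to approximate within $N^{q/2-\varepsilon}$, even if $\eta_{ij}=1$ on every grid edge and $|\mu_i|\le5$ at every pixel.*

## 3. The Algorithms

*Proof of Theorem 1(a).* Let $z^*$ minimize $E$, and put $E^*=E(z^*)$. If $y$ minimizes $E_\delta$, then

$$E(y)-E^*\le\langle\delta,z^*-y\rangle\le N^q\|\delta\|_p.$$

A solution $y^\circ$ of Problem 1 thus satisfies $E(y^\circ)-E^*\le N^q\,\mathrm{opt}_p$.

The capacity of a cut is the maximum flow value plus its residual capacity. One maximum flow therefore gives nonnegative coefficients with

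$$E(z)=E^*+\sum_i\alpha_iz_i+\sum_i\alpha'_i(1-z_i)+\sum_{(i,j)}\kappa_{ij}z_i(1-z_j).$$

We modify each term that is positive at $y^\circ$. A unary term is canceled, up to a constant, by a perturbation of the same size. To a term $\kappa_{ij}z_i(1-z_j)$ we add $\kappa_{ij}(z_j-z_i)$, which turns it into $\kappa_{ij}z_j(1-z_i)$.

All terms are now nonnegative and vanish at $y^\circ$, so $y^\circ$ is a minimizer. The total perturbation satisfies $\|\delta\|_p\le\|\delta\|_1\le2(E(y^\circ)-E^*)$. ∎

*Proof of Theorem 1(b).* It suffices to treat the two parts of $P$ separately. By exchanging labels, we may assume that $P$ is upward closed.

Let $y^\lambda$ be the largest minimizer of $F(y)=E(y)-\lambda\sum_iy_i$. These labelings increase with $\lambda$, and parametric maximum flow computes all of them, with their breakpoints, in polynomial time [5].

Suppose $y$ minimizes $E_\delta$ and $\|\delta\|_\infty\le\lambda$. Submodularity gives

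$$F(y\vee y^\lambda)-F(y^\lambda)\le F(y)-F(y\wedge y^\lambda)\le-\langle\delta+\lambda\mathbf 1,\;y-y\wedge y^\lambda\rangle\le0.$$

Hence $y\le y^\lambda$. It follows that $\mathrm{opt}_\infty$ is the least $\lambda\ge0$ with $y^\lambda\in P$. ∎

## 4. The Construction

We first obtain a hard system of equations that can be drawn on the two sides of a line. We then build an energy in which two labels enforce all the equations. Finally we realize this energy on a grid in two ways.

### 4.1. Equations on two pages

A partition of $[m]=\{1,\dots,m\}$ is *noncrossing* if there are no $i<j<i'<j'$ with $i,i'$ in one block and $j,j'$ in another. A *two-page system* consists of

- weights $c_1,\dots,c_m\in\{1,\dots,5\}$;
- two noncrossing partitions $\mathcal A,\mathcal B$ of $[m]$, whose blocks are regarded as distinct objects;
- integer targets $0\le b_C\le5m$ for the blocks, with $\sum_{C\in\mathcal A}b_C=\sum_{C\in\mathcal B}b_C$.

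A *solution* is a vector $x\in\{0,1\}^m$ for which every residual

$$r_C(x)=\sum_{i\in C}c_ix_i-b_C$$

is zero. The condition on the targets gives, for every $x$,

$$\sum_{C\in\mathcal A}r_C(x)=\sum_{C\in\mathcal B}r_C(x).\tag{4}$$

**Lemma 1.** *Deciding whether a two-page system has a solution is NP-hard.*

*Proof.* We reduce from Exact Cover by 3-Sets, which is NP-complete [6]. Given triples $S_1,\dots,S_J\subseteq[3\ell]$, with $J\ge\ell$, it asks for a subfamily covering each element exactly once.

For $e\in[3\ell]$ and $0\le j\le J$, create a list of $J+1$ new Boolean variables. It consists, in order, of *set variables* for $S_1,\dots,S_j$, a *counter*, and set variables for $S_{j+1},\dots,S_J$. The counter has weight $1$. The variable for $S_h$ has weight

$$5-|S_h\cap[e-1]|-[\,e\in S_h\text{ and }h\le j\,]\ \in\{2,\dots,5\}.$$

Order the lists lexicographically by $(e,j)$ as $L_1,\dots,L_T$, and let $L_0,L_{T+1}$ be empty. We impose equations between consecutive lists. Below, $z$ denotes a set variable and $u$ a counter, and primes refer to the later list.

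- From $(e,j-1)$ to $(e,j)$, impose $u+cz=c'z'+u'$ on the counters and the variables for $S_j$, whose weights are $c,c'$. Copy every other set variable by an equation $cz=cz'$.
- From $(e,J)$ to $(e+1,0)$, impose $u'=0$, copy each set variable, and impose $u=1$.
- From $L_0$ to $L_1$, impose $u'=0$ and $\sum_h5z'_h=5\ell$.
- From $L_T$ to $L_{T+1}$, impose $\sum_h2z_h=2\ell$ and $u=1$.

Since $c,c'\ge2$, the equation $u+cz=c'z'+u'$ forces $z=z'$. It then reads $u'=u+[e\in S_j]z$. Thus the set variables describe one subfamily throughout, and the counter for $e$ checks that $e$ is covered exactly once. An exact cover has $\ell$ members, so it also satisfies the two sum equations. The solutions therefore correspond to exact covers.

Now write the lists $L_1,\dots,L_T$ along a line, reversing the even-numbered ones. Each equation between $L_\tau$ and $L_{\tau+1}$ uses one consecutive segment of each list, possibly empty. These segments partition both lists and occur in the same order in both. After the reversal, the supports of these equations are therefore noncrossing. The supports for even $\tau$ form a noncrossing partition $\mathcal A$ of all the variables, and those for odd $\tau$ form $\mathcal B$.

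Complement the variables in the even-numbered lists. Each equation then takes the form $r_C(x)=0$. Each is satisfiable on its own, so $0\le b_C\le5m$. If the two target totals differ, there is no solution, and we output a fixed unsolvable two-page system instead. ∎

Appending singleton blocks with target $0$ lets us assume that $m$ exceeds any given constant.

### 4.2. Enforcing all equations with two labels

The *span* of a block $C$ is the interval $[\min C,\max C]$. In a noncrossing partition, two spans are disjoint or nested, and an inner span contains no element of the outer block.

Nesting therefore organizes $\mathcal A$ into a forest. Attach its maximal blocks to a new root $f$, which has span $[1,m]$ and residual $r_f=0$. Call the resulting tree $T_f$. In the same way, construct $T_g$ from $\mathcal B$, with root $g$.

Write $\pi C$ for the parent of $C$. In each tree, number the nodes $\nu(C)=1,2,\dots$ with parents before children.

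Introduce Boolean variables $s_C$ for $C\in T_f$ and $t_C$ for $C\in T_g$. With $M=41m^3$, define

$$\begin{aligned}H(x,s,t)={}&-\sum_{C\in T_f}\nu(C)\,s_C\,r_C(x)+\sum_{C\in T_g}\nu(C)\,(1-t_C)\,r_C(x)\\&+M\Big(\sum_{C\in\mathcal A}s_{\pi C}(1-s_C)+\sum_{C\in\mathcal B}t_C(1-t_{\pi C})+t_g(1-s_f)\Big).\end{aligned}$$

The first line has absolute value at most $20m^3$. We call the terms of the second line *penalties*.

Every quadratic monomial of $H$ has a negative coefficient. By (1), $2H$ is therefore, up to a constant, an energy with integer unary coefficients and nonnegative integer cut weights. Its interacting pairs are a node and its parent, a block $C$ and a variable $x_i$ with $i\in C$, and the two roots. Let $\Gamma=O(m^4)$ be the sum of the absolute values of all its unary coefficients and cut weights.

**Lemma 2.** *The following hold with or without the penalty $t_g(1-s_f)$.*

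*(a) If $x^*$ is a solution, then $(x^*,\mathbf 1,\mathbf 0)$ minimizes $H+M\sum_i(1-2x_i^*)x_i$.*

*(b) If $(s,t)$ minimizes $H(x,\cdot,\cdot)$, then all penalties vanish. If moreover $s_f=1$ and $t_g=0$, then $x$ is a solution.*

*Proof.* (a) For $x=x^*$, the first line of $H$ vanishes, so $H\ge0$, with equality at $(s,t)=(\mathbf 1,\mathbf 0)$. For $x\ne x^*$, the added linear term increases by at least $M$, while $H\ge-20m^3$.

(b) A nonzero penalty would give $H\ge21m^3>H(x,\mathbf 1,\mathbf 0)$. So all penalties vanish.

Suppose $s_f=1$ and $t_g=0$. The penalties then force $s=\mathbf 1$ and $t=\mathbf 0$. Setting $s_C=0$ on the first $j$ nodes of $T_f$ incurs no penalty, because these nodes are closed under taking parents. By minimality,

$$\sigma_j:=\sum_{C\in T_f,\ \nu(C)\le j}\nu(C)\,r_C(x)\ \ge0\qquad\text{for all }j.$$

With $n=|T_f|$, summation by parts gives

$$\sum_{C\in\mathcal A}r_C(x)=\sum_{j<n}\Big(\frac1j-\frac1{j+1}\Big)\sigma_j+\frac{\sigma_n}{n}\ \ge0.\tag{5}$$

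Similarly, setting $t_C=1$ on the first $j$ nodes of $T_g$ shows that the corresponding sums $\sigma'_j$ are at most $0$. Hence $\sum_{C\in\mathcal B}r_C(x)\le0$.

By (4), both totals are zero. All coefficients in (5) are positive, so every $\sigma_j$ is zero, and likewise every $\sigma'_j$. Taking consecutive differences gives $r_C(x)=0$ for all $C$. ∎

**Intuition.** A single click controls only cumulative quantities: the foreground click gives lower bounds on prefix sums, and the background click gives upper bounds. The weights $\nu(C)$ make a positive combination of all these inequalities read $0\ge0$. Every inequality must then be tight, which recovers the individual equations.

### 4.3. Realization on a square grid

Let $D=m+2$, and give the roots depth $1$. The *diagram* of a tree is a $D\times m$ array. Its cell $(d,i)$ belongs to the node of depth $d$ whose span contains $i$, if there is one, and to $x_i$ otherwise.

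The nodes whose spans contain $i$ are the block containing $i$ and its ancestors. Hence each node occupies a horizontal *bar*, directly below the bar of its parent. The variable $x_i$ occupies a nonempty vertical segment running from just below the bar of its block to the last row.

Fix an integer $R\ge5$. The image has columns $\pm1,\dots,\pm mR$, with $-1$ adjacent to $1$, and rows $0,\dots,2mR-1$. Thus $N=4m^2R^2$.

In rows $1,\dots,D$, place the diagram of $T_g$ in columns $1,\dots,m$, and the mirrored diagram of $T_f$ in columns $-1,\dots,-m$. The two root bars touch.

We join the two segments of each $x_i$ by a large U-shaped set (Figure 1). For the pixel in row $D+\rho$ and column $\xi$, use coordinates $(\rho,\xi)$. Put $Q_0=\emptyset$ and

$$Q_i=\{1\le\rho\le m,\ |\xi|\le i\}\ \cup\ \{m-i<\rho\le m+iR,\ |\xi|\le iR\}.$$

These sets are nested. Assign $Q_i\setminus Q_{i-1}$ to $x_i$. The set $Q_1$ is connected. For $i\ge2$, the difference runs down columns $\pm i$, outward along row $\rho=m-i+1$, down two side bands, and across a bottom band. So each difference is connected, joins the two segments of $x_i$, and has at least $R^2$ pixels.

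```
f f f f g g g g
A A A A X X Y Y
4 B B 1 1 2 3 4
4 3 2 1 1 2 3 4
4 3 2 2 2 2 3 4
4 3 3 3 3 3 3 4
4 4 4 4 4 4 4 4
```

*Figure 1. Schematic layout for the partitions $A=\{1,4\}$, $B=\{2,3\}$ and $X=\{1,2\}$, $Y=\{3,4\}$. The construction enlarges the numbered regions and keeps the bars small.*

Every variable of $H$ now owns a connected *region*, and interacting variables own touching regions. All remaining pixels are *fixed*. They have $\mu_i=1$ (fixed background), except for some pixels of row $0$, chosen later, which have $\mu_i=-1$ (fixed foreground).

Place each unary coefficient of $2H$ on one pixel of the appropriate region, and each cut weight on one edge between the appropriate regions. Give every edge inside a region the weight

$$\Lambda=\Gamma+2mM+N+1.$$

All other potentials are zero.

**Lemma 3.** *(a) If $x^*$ is a solution, then the labeling $y^*$ given by $(x^*,\mathbf 1,\mathbf 0)$ and the fixed labels minimizes $E_\delta$ for some $\delta$ with $\|\delta\|_p\le2mMR^{-2q}$.*

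*(b) If $\|\delta\|_p<\theta:=1/(2mD)$, then every minimizer of $E_\delta$ respects the fixed labels and is constant on each region. Its values $(x,s,t)$ are such that $(s,t)$ minimizes $H(x,\cdot,\cdot)$.*

*Proof.* Suppose $\|\delta\|_1\le2mM+N$. If a labeling is not constant on some region, then setting all regions to $0$ lowers $E_\delta$ by at least $\Lambda-\Gamma-\|\delta\|_1>0$. So all minimizers are constant on regions. On such labelings, $E$ equals $2H$ plus a constant and the terms of the fixed pixels.

(a) For each $i$, put $\delta=2M(1-2x_i^*)/R^2$ on $R^2$ pixels of the region of $x_i$. Put $\delta=0$ elsewhere. Then $\|\delta\|_1=2mM$, the stated bound on $\|\delta\|_p$ holds, and Lemma 2(a) applies.

(b) Every $|\delta_i|$ is less than $\theta<1$. Hence $\|\delta\|_1<N$, and the fixed pixels keep their labels. The bars contain at most $2mD$ pixels, so relabeling them changes $\langle\delta,y\rangle$ by less than $1$. Since $H$ is integer valued, no such relabeling can lower $H$. ∎

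The ratio of the two thresholds in Lemma 3 is

$$\frac{\theta}{2mMR^{-2q}}=\Omega\!\left(\frac{N^q}{m^8}\right).$$

It exceeds $N^{q-\varepsilon}$ for a suitable $R$ polynomial in $m$. By Lemmas 1–3, a property is therefore NP-hard to approximate within $N^{q-\varepsilon}$ if we can arrange two conditions:

- **(Y)** The labeling $y^*$ has the property whenever $x^*$ is a solution.
- **(N)** A labeling that respects the fixed labels, is constant on regions, and incurs no penalty can have the property only if $(s_f,t_g)=(1,0)$.

Indeed, (Y) gives $\mathrm{opt}_p\le2mMR^{-2q}$ for solvable systems, and (N) gives $\mathrm{opt}_p\ge\theta$ for unsolvable ones. Note that the penalty $t_g(1-s_f)$ already excludes $(s_f,t_g)=(0,1)$.

*Proof of Theorem 2.* Take a chain as in (3). Place the marked pixel $v_j$ according to the triple $(a_j^-,a_j,a_j^+)$:

| Triple | Location of $v_j$ |
|---|---|
| $(1,1,1)$ | a fixed foreground pixel |
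| $(0,1,1)$ | the bar of $f$ |
| $(0,0,1)$ | the bar of $g$ |
| $(0,0,0)$ | a fixed background pixel |

The states $(s_f,t_g)=(0,0),(1,0),(1,1)$ produce the patterns $a^-,a,a^+$, respectively. This proves (Y) and (N).

For the two special predicates, use the chain $(0,0)<(1,0)<(1,1)$, and mark the adjacent pixels in row $1$ and columns $-1,1$. ∎

*Proof of Theorem 3.* Whenever $s=\mathbf 1$, the bars of $T_f$ form a connected foreground set, which every region with $x_i=1$ touches. Whenever $t=\mathbf 0$, the bars of $T_g$ form a connected background set, which every region with $x_i=0$ touches.

(a) Put $\beta_0+1$ pairwise nonadjacent fixed foreground pixels in row $0$, above the bar of $f$. Put the background click on the bar of $g$. If $s_f=0$, these pixels are isolated and there are too many components. This gives (N).

The foreground of $y^*$ is connected. All fixed background pixels are connected to the image border through the background, and the bar of $g$ touches one of them. So $y^*$ has no holes, which gives (Y).

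(b) Use the same instance with $\beta_0=1$, and ask for a path between the two fixed foreground pixels. Such a path exists exactly when $s_f=1$.

(c) In even columns of row $0$, put $k+1$ fixed foreground pixels above the bar of $f$ and $k-1$ above the bar of $g$. The foreground of $y^*$ has exactly $k$ components.

If $(s_f,t_g)=(0,0)$, there are at least $2k$ components. If $(s_f,t_g)=(1,1)$, then $s=\mathbf 1$, and the nodes with $t_C=1$ form a subtree containing $g$. The root bars touch, so there is exactly one component. Thus (Y) and (N) hold. ∎

### 4.4. Uniform Potts weights

We can no longer hold a region together with heavy edges. Instead we make it a thick rectangle.

*Proof of Theorem 4.* We may assume $\varepsilon<q/2$. Omit the penalty $t_g(1-s_f)$ from $H$, and let $\Gamma$ refer to the resulting $2H$.

**Layout.** Stack the diagram of $T_f$ on top of the vertically reflected diagram of $T_g$. In this $2D\times m$ array, every variable owns a rectangle of cells, and interacting variables touch along a horizontal side.

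Put $L=4\Gamma(\Gamma+1)$, and let $R\ge2D(L+1)$. Expand each cell to width $R+1$ and height $L+1$, except that the cells in row $D$ get height $R+1$. That row contains no bars.

Turn the last pixel row and last pixel column of each variable's rectangle into *wall*. Pad the image with wall to a square of side $W=m(R+1)$. Each variable $w$ retains a rectangle $A_w$ with both sides at least $L$, and no two of these rectangles are adjacent. Each $A_{x_i}$ contains an $R\times R$ square.

For a cut weight $\omega$ of $2H$ between $w$ and $w'$, turn $\omega$ wall pixels lying vertically between $A_w$ and $A_{w'}$ into *bridges*. There are at most $\Gamma$ bridges, and each interacting pair offers at least $R>3\Gamma$ columns. So all bridges can be placed in distinct, nonadjacent columns. Each bridge then has exactly two non-wall neighbors, one in each of its rectangles.

**Potentials.** Set $\eta\equiv1$. Let $h_w$ be the unary coefficient of $w$ in $2H$, and let $n_i$ be the number of wall neighbors of pixel $i$. Set

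$$\mu_i=\begin{cases}5&\text{on walls},\\-n_i&\text{on bridges},\\h_w/|A_w|-n_i&\text{on }A_w.\end{cases}$$

Then $|\mu_i|\le5$. When the walls are background, the terms $-n_i$ cancel all edges to walls. If in addition the rectangles are constant, then minimizing $E$ over the bridges gives $2H$ up to a constant.

Put the foreground click in the rectangle of $f$ and the background click in the rectangle of $g$.

**Small perturbations respect the layout.** Let $\Xi=4D(L+1)$ and $\theta'=W^{-q}/\Xi$. Suppose $\|\delta\|_p<\theta'$, and let $y$ minimize $E_\delta$. The walls are background, since $5-|\delta_i|>4$.

Suppose $y$ is not constant on a rectangle $A$. Let $\partial\ge1$ be the number of edges inside $A$ whose ends have different labels, and let $a\le a'$ be the side lengths of $A$. We claim that one of the two label classes $S\subset A$ satisfies

$$|S|\le a'\partial,\qquad\#\{\text{bridges adjacent to }S\}\le\min(\Gamma,\partial-1).\tag{6}$$

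If every row of $A$ contains both labels, or every column does, then $\partial\ge a\ge L>\Gamma$, and either class works.

Otherwise some row and some column are constant, necessarily with the same label. Let $S$ be the other class. Every row and every column that meets $S$ contains both labels. So $\partial$ is at least the number of these rows plus the number of these columns. This implies (6), because the bridges lie in distinct columns.

Now flip $S$. The edges between non-wall pixels contribute a decrease of at least

$$\partial-\min(\Gamma,\partial-1)\ge\frac{\partial}{\Gamma+1}.$$

The terms $h_w/|A|$ contribute an increase of at most

$$\frac{\Gamma|S|}{|A|}\le\frac{\Gamma\partial}{L}=\frac{\partial}{4(\Gamma+1)}.$$

By (2), the perturbation contributes an increase of at most

$$(W\partial)^q\,\theta'\le\frac{\partial}{\Xi}\le\frac{\partial}{2(\Gamma+1)}.$$

So $E_\delta$ strictly decreases, a contradiction. Hence $y$ is constant on every rectangle and defines values $(x,s,t)$.

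**The gap.** The bridges and the rectangles of tree nodes together contain at most $\Xi W$ pixels. By (2), the sum of $|\delta_i|$ over these pixels is less than $1$. If $(s,t)$ did not minimize $H(x,\cdot,\cdot)$, relabeling these pixels would lower $E$ by at least $2$, and hence would lower $E_\delta$. By Lemma 2(b), an unsolvable system therefore has $\mathrm{opt}_p\ge\theta'$.

For a solvable system, use the perturbation from the proof of Lemma 3(a), supported on an $R\times R$ square in each $A_{x_i}$. Its norm is at most $2mMR^{-2q}$. Since $R\ge W/(2m)$,

$$\frac{\theta'}{2mMR^{-2q}}\ge\frac{W^q}{8m^3M\Xi}=\frac{N^{q/2}}{m^{O(1)}}.$$

Choose $R$ polynomial in $m$ so that this exceeds $N^{q/2-\varepsilon}$. In particular, the perturbation has norm below $\theta'$, so its minimizers respect the layout. By Lemma 2(a), one of them satisfies both clicks. Lemma 1 completes the proof. ∎

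## 5. Extensions and Outlook

The lower bounds pass to every model class that contains our instances. In particular, Theorems 2 and 3 hold for the 8-neighborhood, by giving diagonal edges weight zero.

The results also limit robustness certification for graph cuts. By Theorem 1(b), the smallest $L_\infty$ change that gives one pixel a prescribed label is computable in polynomial time. By Theorem 2, the smallest change that puts a boundary between two given neighboring pixels is NP-hard to approximate within $N^{1-\varepsilon}$.

Our bounds are worst-case statements. They do not address an upper bound on the number of components alone, or of holes alone, and they do not conflict with the unary-only guarantee in [3].

Three questions are left unresolved here. For uniform Potts weights, we have placed the optimal two-click exponent only between $q/2$ and $q$. For finite $p$, we have not classified the one-sided predicates. For $p=1$, we have not determined whether the factor $2$ can be improved.

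## References

[1] K. Bérczi, M. Mendoza-Cadena, and J. A. Soto. Subset-constrained inverse matroid optimization. arXiv:2507.00930.

[2] Y. Boykov and M.-P. Jolly. Interactive graph cuts for optimal boundary and region segmentation of objects in N-D images. In *ICCV*, 2001.

[3] C. Chen, D. Freedman, and C. H. Lampert. Enforcing topological constraints in random field image segmentation. In *CVPR*, 2011.

[4] M. de Berg and A. Khosravi. Optimal binary space partitions for segments in the plane. *International Journal of Computational Geometry & Applications*, 22(3), 2012.

[5] G. Gallo, M. D. Grigoriadis, and R. E. Tarjan. A fast parametric maximum flow algorithm and applications. *SIAM Journal on Computing*, 18(1):30–55, 1989.

[6] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[7] E. Gassner. The partial inverse minimum cut problem with $L_1$-norm is strongly NP-hard. *RAIRO Operations Research*, 44(3):241–249, 2010.

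[8] C. Gray, F. Kammer, M. Löffler, and R. I. Silveira. Removing local extrema from imprecise terrains. arXiv:1002.2580.

[9] V. Kolmogorov and C. Rother. Minimizing nonsubmodular functions with graph cuts: a review. *PAMI*, 29(7), 2007.

[10] T. C. Lai and J. B. Orlin. The complexity of preprocessing. Research report, MIT Sloan School of Management, 2003.

[11] H. Lang, D. Sontag, and A. Vijayaraghavan. Graph cuts always find a global optimum for Potts models (with a catch). In *ICML*, 2021.

[12] M. Li, A. Shekhovtsov, and D. Huber. Complexity of discrete energy minimization problems. In *ECCV*, 2016.

[13] D. M. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 26(2):305–321, 1978.
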